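# WHICH KERNEL ORDER DOES CROSS VALIDATION CHOOSE?

Claude

*Autonomous unpublished manuscript*

Let the bandwidth and the order $p$ of the kernel with Fourier transform $\exp(-|t|^p)$ be chosen together by least-squares cross validation. We find the limit law of the chosen order for densities that have a finite moment of some positive order and a characteristic function asymptotic to $c\,t^\nu\exp(i\mu t-\beta t^\alpha)$. The order minimizing mean integrated squared error is asymptotic to $0.8485\ldots\,\alpha\log n$. The ratio of the chosen order to this one tends to 1, with normal fluctuations, if $\alpha<1$. It has a continuous limit law if $\alpha=1$, and a limit law with exactly one atom if $\alpha>1$. The atom corresponds to the order $\frac12\alpha\log n$, and its mass always lies between $\frac32e^{-2}$ and $e^{-1}$. At a density in this class, a locally uniformly consistent estimator of the optimal order exists if and only if the density is not analytic.

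*AMS subject classifications.* Primary 62G07; secondary 62G20, 60G15.

*Key words and phrases.* Analytic density, cross validation, empirical characteristic function, kernel order, maximal ergodic equality.

**1. Introduction.** Hall and Marron (1988) proposed that the order of a kernel density estimator be selected from the data, together with its bandwidth, by cross validation. They proved that the resulting error is optimal to first order over a restricted range of bandwidths. They also showed that, if the characteristic function decays like $\exp(-\beta|t|^\alpha)$, then the order minimizing mean integrated squared error (MISE) tends to infinity. Neither result says which order is actually selected. For such densities all sufficiently large orders are equivalent to first order, so first-order optimality cannot distinguish among them.

Later work has concentrated on risk. Marron and Wand (1992) and Hansen (2005) compared orders by exact MISE calculations. Dalelane (2005), Rigollet (2006) and Lerasle, Magalhães and Reynaud-Bouret (2016) obtained oracle inequalities for data-driven choice from large classes of kernels, but these do not describe the kernel chosen. The cross-validated bandwidth is asymptotically normal when the kernel is fixed and of second order [Hall and Marron (1987a)]. The closest local analysis known to us is that of Maillard (2021). It concerns the truncation point of a trigonometric series estimator, under hypotheses that exclude exponentially decaying coefficients. We know of no limit theorem for a cross-validated order.

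This paper gives such theorems for densities with a regular exponential tail in the Fourier domain and a finite moment of some positive order. There are three regimes. For $\alpha<1$, cross validation finds the optimal order, with asymptotically normal relative error. For $\alpha=1$, as with the Cauchy, Student and logistic densities, it misses by a continuously distributed random factor. For $\alpha>1$ the factor has an atom. With normal data, for example, the optimal order is about $1.70\log n$, but with limiting probability between $0.20$ and $0.37$ cross validation returns an order just below $\log n$. We also show that, when $\alpha\ge1$, no rule estimates the optimal order consistently throughout a neighborhood of radius of order $n^{-1/2}$.

Several of the ideas have precedents. Chiu (1991) traced the variability of cross validation to high-frequency noise in the empirical characteristic function. Heathcote and Hüsler (1990) found that the limit law of the first zero of its real part depends on the rate of decay of the true characteristic function. The event that produces our atom is a continuous analogue of overfitting by Akaike's criterion, which Shibata (1976) and Woodroofe (1982) analyzed by random walks.

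Section 2 sets out the assumptions and a limiting criterion. The optimal order is found in Section 3 and the selected order in Section 4. Section 5 contains the proofs.

**2. The setting.** Let $X_1,\ldots,X_n$ be a random sample from a density $f$ with characteristic function $\phi$, and put $\hat\phi(t)\equiv n^{-1}\sum_j e^{itX_j}$. For $h>0$ and $2\le p\le\infty$, let $\hat f$ be the kernel estimator with Fourier transform $\hat\phi\kappa$, where

$$\kappa(t)\equiv\exp(-|ht|^p). \tag{2.1}$$

For $p=\infty$, $\kappa$ is the indicator of $|t|\le1/h$, which gives the sinc kernel. Define

$$\mathrm{MISE}(h,p)\equiv E\int(\hat f-f)^2,\qquad \mathrm{CV}(h,p)\equiv\int\hat f^2-2n^{-1}\sum_j\hat f_j(X_j),$$

where $\hat f_j$ is computed without $X_j$. Let $(h_0,p_0)$ be any minimizer of MISE and $(\hat h,\hat p)$ any measurable minimizer of CV. Both minimizations are over all $h>0$ and $2\le p\le\infty$. The first minimizer exists for large $n$ and the second with probability tending to 1, by Lemmas 5.1 and 5.4. Otherwise they may be defined arbitrarily.

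We assume that

$$\phi(t)\sim c\,t^\nu\exp(i\mu t-\beta t^\alpha)\quad\text{as }t\to+\infty, \tag{2.2}$$

for some $\alpha,\beta>0$, real $\mu,\nu$ and complex $c\ne0$, and that

$$E|X_1|^\delta<\infty\quad\text{for some }\delta>0. \tag{2.3}$$

The normal, Student, logistic and symmetric stable densities all qualify. Under (2.2), $f$ is bounded, and it is real analytic if and only if $\alpha\ge1$. Indeed, for $\alpha\ge1$ the inversion integral converges in a strip. For $\alpha<1$ it shows that $|f^{(j)}(\mu)|$ is of size $\beta^{-j/\alpha}\Gamma\{(j+\nu+1)/\alpha\}$ along the even or the odd integers $j$, so the Taylor series at $\mu$ diverges.

Let $T=T_n\to\infty$ solve $n|c|^2T^{2\nu}\exp(-2\beta T^\alpha)=1$, and put

$$\lambda\equiv2\alpha\beta T^\alpha=\alpha\log n+O(\log\log n),\qquad w\equiv T/\lambda=(2\alpha\beta)^{-1}T^{1-\alpha}.$$

The signal $|\phi|^2$ falls through the noise level $n^{-1}$ in a band of frequencies of width about $w$ around $T$. The errors in $\hat\phi$ decorrelate over distances of order 1. The three regimes correspond to $w\to\infty$, $w$ constant and $w\to0$.

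All our limits are expressed through one function. Let $Y$ be the logarithm of the larger of two independent standard exponential variables. Its density is

$$q(y)\equiv2\exp(y-e^y)\{1-\exp(-e^y)\}.$$

Thus $q(y)\le Ce^{-2|y|}$, and $q(y)\sim2e^{2y}$ as $y\to-\infty$. With $\gamma$ denoting Euler's constant, $EY=\log2-\gamma$ and

$$B(s)\equiv Ee^{-sY}=\Gamma(1-s)(2-2^s),\qquad0\le s<2,$$

the value at $s=1$ being defined by continuity. For a continuous function $I\ge0$ on the line, put $G(u)\equiv\int_0^u(2-I)$ and

$$J(x,s;I)\equiv\int G(x+sy)q(y)\,dy-2s\log2,\qquad(x,s)\in\Theta\equiv\mathbb R\times[0,2). \tag{2.4}$$

When $J$ has a unique minimizer, its second coordinate is denoted by $\sigma(I)$.

**3. MISE analysis.** Put $c_0\equiv\gamma+\log2$. The function $\log B(s)-c_0s$ is strictly convex, has slope $-2\log2$ at 0, and tends to infinity as $s\uparrow2$. Let $s_0$ be its minimizer and $-\Delta$ its minimum. Numerically, $s_0=1.1785\ldots$ and $\Delta=0.976\ldots$.

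THEOREM 3.1. *Assume* (2.2). *Then*

$$p_0\sim s_0^{-1}\alpha\log n,\qquad h_0^{-1}=T+w\log B(s_0)+o(w),$$

*and*

$$\inf_h\mathrm{MISE}(h,\infty)-\mathrm{MISE}(h_0,p_0)\sim\Delta w/(\pi n).$$

REMARK 3.1. The minimum MISE is asymptotic to $T/(\pi n)$, so the relative gain over the sinc kernel is of order $1/\log n$. This is why it does not appear in the first-order results of Davis (1977) and Hall and Marron (1988). The gain comes from the frequencies at which signal and noise are comparable. Cui and Yang (2026) study the role of such components in model averaging.

**4. Cross validation.** We begin with densities that are not analytic. Put $d_0\equiv(\log B)''(s_0)>0$.

THEOREM 4.1. *Assume* (2.2) *and* (2.3), *with $\alpha<1$. Then $w^{1/2}(\hat p/p_0-1)$ converges in distribution to $N(0,V)$, where*

$$V\equiv\frac{2\pi}{s_0^3d_0^2}\int(c_0+y)^2q(y)^2\left\{\int f^2+\frac{2f(\mu)e^{-s_0y}}{B(s_0)}\right\}dy.$$

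For the other two cases, let $Z$ be a continuous, centered, stationary complex Gaussian process with

$$EZ(v)\overline{Z(v')}=e^{-i\mu(v-v')}\phi(v-v'),\qquad EZ(v)Z(v')=0.$$

THEOREM 4.2. *Assume* (2.2) *and* (2.3), *with $\alpha=1$, and put $I(u)\equiv|e^{-u/2}+Z\{u/(2\beta)\}|^2$. Then $\sigma(I)$ is almost surely well defined and has a continuous distribution on $(0,2)$. Moreover,*

$$\hat p/\log n\to1/\sigma(I)\quad\text{in distribution}.$$

THEOREM 4.3. *Assume* (2.2) *and* (2.3), *with $\alpha>1$, and put*

$$I(u)\equiv|e^{-u/2}+Z(0)|^2,\qquad Z^*\equiv\sup_{v>0}\frac1v\int_0^v|Z|^2,\qquad\rho\equiv P(Z^*>2).$$

(a) *We have $P(Z^*=2)=0$. On $\{Z^*<2\}$, $\sigma(I)$ is almost surely well defined and has a continuous distribution on $(0,2)$. In distribution,*

$$\frac{\hat p}{\alpha\log n}\to\begin{cases}1/2,&\text{if }Z^*>2,\\ 1/\sigma(I),&\text{if }Z^*<2.\end{cases}$$

(b) *The mass of the atom satisfies $\frac32e^{-2}\le\rho\le e^{-1}$.*

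(c) *We have $P(\hat p<\frac12\alpha\log n)\to\rho$ and, in probability,*

$$T^{1/2}\left(1-\frac{2\hat p}{\alpha\log n}\right)_+-\{2\alpha(\hat h^{-1}-T)_+\}^{1/2}\to0.$$

REMARK 4.1. The event $Z^*>2$ says that the noise just beyond frequency $T$ is strong enough to be mistaken for signal. Cross validation then places the cut-off $1/\hat h$ in that noise, and rewards any softening of the cut-off. So the order falls until the kernel begins to damp the true signal at lower frequencies. This happens abruptly, near $p=\frac12\alpha\log n$.

REMARK 4.2. The proofs show that, in all three cases,

$$\mathrm{MISE}(\hat h,\hat p)-\mathrm{MISE}(h_0,p_0)=O_P(n^{-1}), \tag{4.1}$$

where the deterministic function MISE is evaluated at the selected pair. For $\alpha<1$ this is negligible beside the gain in Theorem 3.1. Hall and Marron (1988) required $h\le(\log n)^{-4(1+\varepsilon)}$, which excludes $h_0$ when $\alpha\ge\frac14$. No such restriction is imposed here.

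The inconsistency for $\alpha\ge1$ raises the question whether another rule could do better. Hall and Marron (1987b) asked the corresponding question about bandwidths. Let $\mathcal N_n(A)$ be the set of densities $f_1$ with $|f_1-f|\le An^{-1/2}f$. Write $p_0(f_1)$ for any optimal order at $f_1$ and sample size $n$.

THEOREM 4.4. *Assume that $f$ satisfies* (2.2) *and* (2.3), *and let $A>0$.*

(a) *If $\alpha<1$, then for every $\varepsilon>0$,*

$$\sup_{f_1\in\mathcal N_n(A)}P_{f_1}\{|\hat p/p_0(f_1)-1|>\varepsilon\}\to0.$$

(b) *If $\alpha\ge1$, there is an $\varepsilon>0$ such that every sequence of estimators $\tilde p$ satisfies*

$$\liminf_{n\to\infty}\sup_{f_1\in\mathcal N_n(A)}P_{f_1}\{|\tilde p/p_0(f_1)-1|>\varepsilon\}\ge\tfrac13.$$

REMARK 4.3. Part (b) allows $\tilde p$ to depend on $f$. It does not exclude consistency at $f$ alone, which the rule $\tilde p=s_0^{-1}\alpha\log n$ achieves. Note also that $T$ and $\lambda$ grow only logarithmically, and we make no claim about the accuracy of the limits in moderate samples.

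**5. Proofs.** Both criteria are translation invariant, so we take $\mu=0$. Throughout, $n$ is large, and $C,c_1$ are positive constants that may change from line to line. We first treat a deterministic minimization problem that includes both MISE and CV.

Put $b\equiv1/h$ and $t(u)\equiv Te^{u/\lambda}$, so that $dt=we^{u/\lambda}du$. We use the coordinates $(x,s)$ defined by

$$b=t(x),\qquad p=\lambda/s.$$

Let $W\equiv\max(w,1)$, let $\chi$ be the indicator of $[0,T]$, and put $g\equiv2\kappa-\kappa^2$ and $m\equiv n^{1/2}\phi\,\bar c/|c|$. Integrals in $t$ are over $(0,\infty)$ unless limits are shown.

The function $M(t)\equiv n|c|^2t^{2\nu}\exp(-2\beta t^\alpha)$ satisfies

$$M\{t(u)\}=\exp\{2\nu u/\lambda-(\lambda/\alpha)(e^{\alpha u/\lambda}-1)\}.$$

Fix $t_0$, independent of $n$, such that $M$ decreases and $M/2\le|m|^2\le2M$ on $[t_0,\infty)$. We have $m\{t(u)\}\to e^{-u/2}$ locally uniformly. Since $|m|^2\le n\le CM(t_0)$, for all real $u$,

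$$|m\{t(u)\}|^2\le C\exp\{2|\nu u|/\lambda-(\lambda/\alpha)(e^{\alpha u/\lambda}-1)\}\le C\exp(2|\nu u|/\lambda-u). \tag{5.1}$$

By l'Hôpital's rule, $\int_{t_0}^TM^{-1}\sim w$. Hence

$$\int_T^\infty|m|^2=O(w),\qquad\int_0^T\min(1,|m|^{-2})=O(W). \tag{5.2}$$

For a continuous function $I_n$ with $0\le I_n\le n$, define

$$Q(h,p)\equiv\int(2\kappa-gI_n)-\frac2{n-1}\int(I_n-1)\kappa.$$

By Parseval's identity, $Q=\pi n\,\mathrm{CV}$ when $I_n=n|\hat\phi|^2$. Taking expectations, $Q=\pi n(\mathrm{MISE}-\int f^2)$ when $I_n=nE|\hat\phi|^2$. Write $D\equiv Q(h,p)-Q(1/T,\infty)=D_0+r$, where

$$D_0\equiv\int_0^T\{(1-\kappa)^2I_n-2(1-\kappa)\}+\int_T^\infty(2\kappa-gI_n),\qquad r\equiv-\frac2{n-1}\int(I_n-1)(\kappa-\chi).$$

Now $g(t)=P(be^{Y/p}>t)$ for almost every $t$. So, with $G_n(t)\equiv\int_T^t(2-I_n)$, Fubini's theorem gives

$$D_0=\int G_n(be^{y/p})q(y)\,dy-2b\,\Gamma(1+1/p)(1-2^{-1/p}). \tag{5.3}$$

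The subtracted term is $2\int(\kappa-\kappa^2)$. It equals $w\{2s\log2+o(1)\}$ if $b/T\to1$ and $s$ is bounded.

We consider sequences $I_n=|m+z_n|^2$, where $z_n$ is continuous with values in $\mathbb C^2$, and $\mathbb C$ is identified with the first coordinate of $\mathbb C^2$. The second coordinate will carry the variance term of MISE. With $\varepsilon_0\equiv10^{-5}$, the conditions are as follows.

(A) For some $R$, and all $n$ and $t\ge0$, $\left|\int_T^t(|z_n|^2-1)\right|\le\varepsilon_0|t-T|+R$.

(B) If $\alpha<1$, then $w^{-1}G_n\{t(u)\}\to u+e^{-u}-1$ locally uniformly. If $\alpha\ge1$, then $z_n(T+\cdot)$ converges locally uniformly to a function $z$.

For $\alpha<1$, pointwise convergence suffices in (B), because $\int_T^tI_n$ is monotone. For $\alpha\ge1$, (A) and (B) imply that, whenever $t_n-T$ is bounded,

$$\left|\int_{t_n}^t|z_n|^2\right|\le C|t-t_n|\quad\text{for all }t\ge0. \tag{5.4}$$

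LEMMA 5.1. *Assume* (A), *and put $S\equiv\int_0^T(1-\kappa)^2|m|^2+\int_T^\infty\kappa^2$. For all $(h,p)$,*

$$\max(|b-T|,\,b/p)\le50S+t_0,\qquad\min(D,D_0)\ge S/8-CW, \tag{5.5}$$

*where $C$ depends only on $f$ and $R$. Consequently $Q$ attains its minimum, and $S=O(W)$ at every minimizer. Whenever $S=O(W)$, we have $r=o(w)$.*

PROOF. We have $|\kappa-\chi|\ge\frac15$ between $b$ and $T$. The same holds on $[b-b/p,b]$ for finite $p$, since there $e^{-1}\le\kappa\le e^{-1/4}$. As $S\ge\frac12\int_{t_0}^\infty(\kappa-\chi)^2$, the first inequality follows. It gives

$$\int_T^\infty\kappa\le|b-T|+b/p\le100S+2t_0. \tag{5.6}$$

The functions $(1-\kappa)^2$ and $g$ are monotone with values in $[0,1]$. Integrating (A) over their level sets gives

$$\int_0^T(1-\kappa)^2|z_n|^2\le2\int_0^T(1-\kappa)+R,\qquad\int_T^\infty g|z_n|^2\le(1+\varepsilon_0)\int_T^\infty g+R.$$

On $[0,T]$ use $I_n\ge\frac12|m|^2-|z_n|^2$ and

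$$4(1-\kappa)\le\tfrac14(1-\kappa)^2|m|^2+16\min(1,|m|^{-2}).$$

This interval contributes at least $-2T/(n-1)$ to $r$. By (5.2), it therefore contributes at least $\frac14\int_0^T(1-\kappa)^2|m|^2-CW$ to both $D$ and $D_0$.

On $[T,\infty)$ both integrands are at least $2\kappa-(1+\varepsilon_0)gI_n$. Also $I_n\le(1+\varepsilon_0)|z_n|^2+C|m|^2$. The contribution is thus at least

$$\int_T^\infty\{2\kappa-(1+\varepsilon_0)^3g\}-CW\ge\int_T^\infty(\kappa^2-14\varepsilon_0\kappa)-CW.$$

With (5.6), this proves (5.5). The function $Q$ is continuous in $(b,1/p)$, and $W=o(T)$. Hence the nonempty set $\{D\le0\}$ is compact, and $S=O(W)$ on it.

Finally, if $S=O(W)$, then $\int_T^\infty\kappa(I_n+1)=O(W)$ and $\int_0^T(1-\kappa)^2I_n=O(T)$. Since $I_n\le n$, the Cauchy–Schwarz inequality gives $\int_0^T(1-\kappa)I_n=O(n^{1/2}T)$. So $r=O(n^{-1/2}T)=o(w)$. ∎

LEMMA 5.2. *Let $\alpha>1$ and assume* (A) *and* (B). *For minimizers of $Q$, the sequence $b-T$ is bounded. If $b-T\to\tau$ along a subsequence, then $\tau$ minimizes $F(v)\equiv\int_0^v(2-|z|^2)$ over $v\ge0$, and along that subsequence*

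$$T^{1/2}(1-2p/\lambda)_+\to(2\alpha\tau)^{1/2}.$$

PROOF. By Lemma 5.1, $S$ and $b-T$ are bounded. If $\tau<0$, then $(1-\kappa)^2|m|^2\to\infty$ uniformly on $[T+\tau/2,T+\tau/4]$, which is impossible. Thus $\tau\ge0$, and $x=\{\tau+o(1)\}/w$. Put $\theta\equiv2p/\lambda$. For $a>0$ put $\delta_n\equiv(2\alpha a/T)^{1/2}$, so that $\delta_n^2\lambda/(2\alpha)=a/w$.

*Step 1: the order cannot be lower.* Suppose that $a>\tau$ and $\theta\le1-\delta_n$ infinitely often. If $|u+\delta_n\lambda/\alpha|\le1$, then $u<\min(x,0)$, and at $t=t(u)$,

$$(1-\kappa)^2\ge\tfrac14e^{\theta(u-x)}\ge\tfrac14e^{(1-\delta_n)(u-x)},\qquad|m|^2\ge c_1\exp\{-u-\alpha u^2/(2\lambda)\}.$$

Integration over these $u$ gives $S\ge c_1w\exp[\{a-\tau+o(1)\}/w]\to\infty$, a contradiction. Hence

$$\limsup T^{1/2}(1-\theta)_+\le(2\alpha\tau)^{1/2}.$$

In particular $\limsup s\le2$ and $b/p=O(w)$. Therefore $be^{y/p}-T\to\tau$, locally uniformly in $y$.

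*Step 2: the cut-off.* By (5.5) with $p=\infty$, $G_n\ge-C$. By (5.2) and (B), $G_n(T+v)\to F(v)$ locally uniformly on $v\ge0$. For $v<0$, $G_n(T+v)\ge-2|v|$. Fatou's lemma in (5.3) now gives $\liminf D\ge F(\tau)$. At the competitor $b=T+v$, $p=\infty$, with $v\ge0$, we have $D\to F(v)$. So $\tau$ minimizes $F$. This completes the proof if $\tau=0$. If $\tau>0$, it shows that $|z(\tau)|^2=2$.

*Step 3: the order cannot be higher.* Suppose that $0<a<\tau$ and $1-\delta_n\le\theta\le\infty$ along a further subsequence. Put $\psi\equiv(I_n-1)/(n-1)$, so that $|\psi|\le1$. Differentiating at fixed $b$, from the right if $1/p=0$, we obtain

$$\begin{aligned}\frac1b\frac{\partial Q}{\partial(1/p)}={}&2\Gamma'(1+1/p)-\int ye^{y/p}I_n(be^{y/p})q(y)\,dy\\&-2\int ye^{y/p}\psi(be^{y/p})\exp(y-e^y)\,dy.\end{aligned} \tag{5.7}$$

For each $y$, $I_n(be^{y/p})\to2$. Thus the last integral tends to 0 by dominated convergence. We claim that

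$$\int|y|e^{y/p}|m(be^{y/p})|^2q(y)\,dy\to0. \tag{5.8}$$

For $y\ge0$, or for $p=\infty$, use $|m|^2\le2M(b)\to0$. For $y<0$ and finite $p$, write $u=x+sy$. Then

$$q(y)\le2e^{2y}=2e^{2y/T}\exp\{(1-T^{-1})\theta(u-x)\}.$$

Also $|u|\le(x-u)+x$ and $x/\lambda\to0$. Put $\vartheta\equiv1-\delta_n-T^{-1}-2|\nu|/\lambda$, so that $1-\vartheta\sim\delta_n$. By (5.1),

$$|m(be^{y/p})|^2q(y)\le Ce^{2y/T}\exp\{\vartheta(u-x)-(\lambda/\alpha)(e^{\alpha u/\lambda}-1)\}.$$

The maximum over $u$ of the expression in braces is

$$(\lambda/\alpha)(\vartheta\log\vartheta-\vartheta+1)-\vartheta x=\{a-\tau+o(1)\}/w.$$

So the range $y<0$ contributes $O(T^2e^{-c_1/w})$. This tends to 0 because $1/w$ is a multiple of $T^{\alpha-1}$, and (5.8) follows.

By (5.4),

$$\left|\int_0^ye^{y'/p}|z_n(be^{y'/p})|^2dy'\right|\le C|y|e^{|y|/2}.$$

Since $q(y)\le Ce^{-2|y|}$, summation over unit intervals shows that the integrals $\int|y|e^{y/p}|z_n(be^{y/p})|^2q(y)\,dy$ have uniformly small tails. On bounded sets, $|z_n(be^{y/p})|^2\to2$ uniformly. With (5.8) and the Cauchy–Schwarz inequality, this shows that the first integral in (5.7) tends to $2EY$.

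Thus (5.7) tends to $-2\gamma-2EY=-2\log2$. As $p>2$, we could decrease $Q$ by increasing $1/p$, a contradiction. ∎

LEMMA 5.3. *Assume* (A) *and* (B). *If $\alpha>1$, assume also that $\sup_{v>0}v^{-1}\int_0^v|z|^2<2$. Put*

$$I(u)\equiv\begin{cases}1+e^{-u},&\alpha<1,\\ |e^{-u/2}+z\{u/(2\beta)\}|^2,&\alpha=1,\\ |e^{-u/2}+z(0)|^2,&\alpha>1.\end{cases}$$

*Then any sequence $(x_n,s_n)$ of minimizers of $Q$ is bounded. Its limit points lie in $\Theta$ and minimize $J(\cdot,\cdot;I)$, and $\min D/w\to\min J$. The same holds when both minimizations are restricted to $s=0$.*

PROOF. Put $\tilde G_n(u)\equiv w^{-1}G_n\{t(u)\}$. By (B), $\tilde G_n\to G$ locally uniformly. By (A), (5.1) and (5.4), for each $\varepsilon>0$ we have $|\tilde G_n(u)|\le C_\varepsilon e^{(1+\varepsilon)|u|}$ for large $n$. Dominated convergence in (5.3) gives $D_0/w\to J$ at each fixed point of $\Theta$. At such a point $S=O(W)$ by (5.5), so $D/w\to J$ as well.

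Next we show that

$$G_n(t)\ge c_1|t-T|-Cw\quad\text{for all }t>0. \tag{5.9}$$

For $\alpha\le1$ this is (5.5) with $p=\infty$. Let $\alpha>1$. Conditions (A), (B) and the additional assumption give $\int_T^t|z_n|^2\le(2-c_1)(t-T)$ for all $t\ge T$. Together with (5.2), this proves (5.9) for $t\ge T$. For $t<T$, (5.4) gives

$$G_n(t)\ge\tfrac12\int_t^T|m|^2-C_1(T-t).$$

Since $M(T-aw)\to e^a$, we can fix $a$ so that $\frac12|m|^2\ge2(C_1+1)$ on $[t_0,T-aw]$. If $T-t\ge4aw$, this interval covers at least half of $[t,T]$, and so $G_n(t)\ge T-t$. For the remaining $t$ use $G_n(t)\ge-2(T-t)$.

By (5.9), the functions $\tilde G_n$ are uniformly bounded below, and $\tilde G_n(u_n)\to\infty$ whenever $|u_n|\to\infty$. At minimizers, $D\le0$, $r=o(w)$ and $b/T\to1$. Also $s_n$ is bounded, by Lemma 5.1 if $\alpha\le1$ and by Lemma 5.2 if $\alpha>1$.

Fatou's lemma in (5.3) now shows that $x_n$ is bounded. It also shows that $\liminf D/w\ge J(x,s)$ along any subsequence converging to $(x,s)$, with $J$ given by (2.4) for all $s\ge0$. But $J=\infty$ for $s\ge2$, because $G(u)\sim e^{-u}$ and $q(y)\sim2e^{2y}$ at $-\infty$. Comparison with the first paragraph completes the proof. ∎

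PROOF OF THEOREM 3.1. Take $z_n=(0,(1-|\phi|^2)^{1/2})$, so that $I_n=nE|\hat\phi|^2$. The hypotheses of Lemma 5.3 hold, with $z\equiv(0,1)$ when $\alpha\ge1$. In each case $I(u)=1+e^{-u}$, and

$$J(x,s)=x+e^{-x}B(s)-1-c_0s. \tag{5.10}$$

The minimum over $x$ is $\log B(s)-c_0s$, attained at $x=\log B(s)$. So the unique minimizer is $(x_0,s_0)$, where $x_0\equiv\log B(s_0)$. The minimum is $-\Delta$, while the minimum subject to $s=0$ is 0. ∎

We now turn to CV. Put $Z_n\equiv n^{1/2}(\hat\phi-\phi)\bar c/|c|$, so that $n|\hat\phi|^2=|m+Z_n|^2$.

LEMMA 5.4. *Assume* (2.2) *and* (2.3). *Every subsequence has a further subsequence along which the triples $(Z_n,\hat h,\hat p)$ can be realized on one probability space so that $z_n=Z_n$ satisfies* (A) *and* (B) *almost surely. For $\alpha\ge1$ the limit $z$ has the law of $Z$.*

PROOF. Put $\xi_t(X)\equiv e^{itX}-\phi(t)$ and $\Sigma(t,t')\equiv\phi(t-t')-\phi(t)\overline{\phi(t')}$. Separating diagonal from off-diagonal terms gives

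$$\mathrm{cov}\{|Z_n(t)|^2,|Z_n(t')|^2\}=(1-n^{-1})\{|\Sigma(t,t')|^2+|\Sigma(t,-t')|^2\}+n^{-1}\mathrm{cov}(|\xi_t|^2,|\xi_{t'}|^2).$$

The last covariance is at most $4|\phi(t)\phi(t')|$ in absolute value. Since $\phi$ is integrable, Schur's test gives, for $k\in L^1\cap L^2$,

$$\mathrm{var}\int k|Z_n|^2\le C\int|k|^2,\qquad E\left|\int kZ_n\right|^2\le C\int|k|^2. \tag{5.11}$$

Also $E|Z_n|^2=1-|\phi|^2$. Hence $\int_T^t(|Z_n|^2-1)$ has mean square at most $C(|t-T|+1)$.

Let $\varepsilon=\varepsilon_0/3$ and $a\ge1$. Apply Chebyshev's inequality at $t=0$ and at those points $T\pm a(1+\varepsilon)^j$, $j\ge0$, that are positive. With probability at least $1-C/a-C/T$, the integral is at most $\varepsilon|t-T|$ in absolute value at all these points. Monotonicity of $\int_T^t|Z_n|^2$ then gives the inequality in (A) for all $t$, with $R=2a$. Thus the smallest admissible constants $R_n$ form a tight sequence.

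If $\alpha<1$, then (5.11) gives $\mathrm{var}\,G_n\{t(u)\}=O(w)=o(w^2)$ for each $u$. So (B) holds in probability.

Next, $EZ_n(T+v)\overline{Z_n(T+v')}\to\phi(v-v')$ and $EZ_n(T+v)Z_n(T+v')\to0$. With $\delta'\equiv\min(\delta/2,1)$,

$$|e^{i(T+v)X}-e^{i(T+v')X}|\le2|X|^{\delta'}|v-v'|^{\delta'}.$$

We use the following case of Theorem 19.28 of van der Vaart (1998). Let classes of functions, depending on $n$ and indexed by a compact interval, be uniformly bounded and uniformly $L^2$-equicontinuous in the index. Suppose that their $L^2$ bracketing numbers obey a common polynomial bound and that their covariances converge. Then the empirical processes converge weakly, in the uniform norm, to a tight Gaussian process. By (2.3) and the last display, these conditions hold for our real and imaginary parts. Hence $Z_n(T+\cdot)\to Z$ weakly, for the topology of locally uniform convergence.

Now apply the theorems of Prohorov and Skorokhod jointly to $R_n$, $Z_n(T+\cdot)$ and $(\hat h,\hat p)\in[0,\infty]^2$, including also $w^{-1}G_n\{t(\cdot)\}$ when $\alpha<1$. ∎

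PROOF OF THEOREM 4.1. Let $(\hat x,\hat s)$ and $(x_n,s_n)$ be the coordinates of the CV and MISE minimizers. By Lemmas 5.3 and 5.4, both tend to $(x_0,s_0)$, the first in probability.

Work on a small closed disc about this point. As functions of $u$, both $\kappa=\exp(-e^{(u-x)/s})$ and $g$ are free of $n$. Since $s_0<2$, there is an $\varepsilon>0$ such that, for each derivative $\partial$ of positive order in $(x,s)$,

$$|\partial g|\le Ce^{-(1+\varepsilon)|u|},\qquad|\partial\kappa|\le Ce^{-(1+\varepsilon)|u|/2}.$$

From $EI_n\le1+n^{1/2}|m|$ and (5.1) we get $E\sup|\partial r|=O(wn^{-1/2})$, which is negligible. Next, $\partial D_0=\int(2\partial\kappa-I_n\partial g)\,dt$. By dominated convergence, $E\partial D_0/w$ converges uniformly to $\partial J$, with $J$ as in (5.10). By (5.11), $\mathrm{var}(\partial D_0)=O(w)$ uniformly. Sobolev's inequality, applied with derivatives of orders up to four, shows that the first and second derivatives of $(D-ED)/w$ are $O_P(w^{-1/2})$ uniformly on the disc.

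The Hessian of (5.10) at $(x_0,s_0)$ is

$$\begin{pmatrix}1&-c_0\\-c_0&c_0^2+d_0\end{pmatrix},$$

and the second row of its inverse is $(c_0,1)/d_0$. Expanding the stationarity equations gives $(\hat x-x_n,\hat s-s_n)=O_P(w^{-1/2})$. A Taylor expansion of $ED$ then gives (4.1). Moreover,

$$w^{1/2}(\hat s-s_n)=d_0^{-1}N_n+o_P(1),\qquad N_n\equiv w^{-1/2}\int k_n(I_n-EI_n)\,dt,$$

where $k_n$ is $(c_0\partial_x+\partial_s)g$ evaluated at $(x_n,s_n)$. As a function of $u$, $k_n$ converges to

$$k(u)\equiv s_0^{-1}(c_0+y)q(y),\qquad y=(u-x_0)/s_0. \tag{5.12}$$

We treat $N_n$ by the martingale method of Hall (1984). Hoeffding's decomposition is

$$N_n=(1-n^{-1})n^{-1/2}\sum_jL(X_j)+2n^{-1}\sum_{l<j}H(X_l,X_j),$$

where

$$L(X)\equiv2(n/w)^{1/2}\,\mathrm{Re}\int k_n\bar\phi\,\xi_t(X)\,dt,\qquad H(X,X')\equiv w^{-1/2}\,\mathrm{Re}\int k_n\xi_t(X)\overline{\xi_t(X')}\,dt.$$

Write $EL^2$ and $EH^2$ as double integrals involving $\Sigma$. The functions $w^{-1/2}k_n$ and $w^{-1/2}k_nm$ are bounded in $L^2$, and their mass escapes to infinity. Hence the terms containing $\phi(t+t')$, or the product term of $\Sigma$, vanish in the limit. In the remaining terms put $v=t-t'$. A fixed shift in $t$ is a shift of size $o(1)$ in $u$, because $w\to\infty$. Dominated convergence in $v$, with $\int_{\mathbb R}\phi=2\pi f(0)$ and $\int_{\mathbb R}|\phi|^2=2\pi\int f^2$, gives

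$$EL^2\to4\pi f(0)\int k^2e^{-u}du,\qquad EH^2\to\pi\int f^2\int k^2du.$$

Both $L$ and $H$ are bounded by $Cw^{1/2}$. Let $\mathcal H$ be the operator on $L^2(f)$ with kernel $H$. For real $\varphi$, Parseval's identity gives

$$|\langle\mathcal H\varphi,\varphi\rangle|\le Cw^{-1/2}\int|E\xi_t(X)\varphi(X)|^2dt\le Cw^{-1/2}E\varphi^2(X),$$

so $\|\mathcal H\|\le Cw^{-1/2}$.

The $j$th martingale difference of $N_n$ has fourth moment $O(w^2/n^2)$. Its conditional variance is $n^{-1}$ times

$$\Big\|(1-n^{-1})L+2n^{-1/2}\sum_{l<j}H(X_l,\cdot)\Big\|^2_{L^2(f)}.$$

Expanding the square shows that this squared norm has variance at most

$$C\{\|\mathcal H\|^2(EL^2+EH^2)+w^2/n\}\to0.$$

So the fourth moments sum to $o(1)$, and the conditional variances sum to $EL^2+2EH^2+o_P(1)$. These two conditions imply that $N_n$ is asymptotically normal with mean 0 and variance $\lim(EL^2+2EH^2)$ [Hall and Heyde (1980), Corollary 3.1]. Since $\hat p/p_0=s_n/\hat s$, substitution of (5.12) gives $V$. ∎

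LEMMA 5.5. *Let $I$ be as in Theorem* 4.2, *or let it be as in Theorem* 4.3 *and condition on $|Z(0)|^2<2$. Almost surely $J(\cdot,\cdot;I)$ has a unique minimizer and $0<\sigma(I)<2$. For each $s$, $P\{\sigma(I)=s\}=0$.*

PROOF. The Gaussian process $Z$ is ergodic, since its covariance tends to 0. Thus $v^{-1}\int_0^v|Z|^2\to1$ almost surely as $|v|\to\infty$. In both cases it follows that $G(u)\ge c_1|u|-C$, and that $G(u)\sim e^{-u}$ as $u\to-\infty$. By Fatou's lemma, $J$ attains its minimum on $\Theta$.

A minimizer with $s=0$ would have $I(x)=2$, and hence $\partial_sJ=-2\log2<0$. So every minimizer has $0<s<2$, and it satisfies the stationarity equations

$$\int I(x+sy)q(y)\,dy=2,\qquad\int yI(x+sy)q(y)\,dy=-2\gamma. \tag{5.13}$$

*The case $\alpha>1$.* The pair $(a_1,a_2)\equiv(\mathrm{Re}\,Z(0),|Z(0)|^2)$ has a density. Apart from a term free of $(x,s)$,

$$J=e^{-x}B(s)+4a_1e^{-x/2}B(s/2)+(2-a_2)(x+sEY)-2s\log2.$$

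Its minimum is a finite concave function of $(a_1,a_2)$ on $\{a_2<2\}$, and so is differentiable almost everywhere. At a point of differentiability all minimizers have the same values of $e^{-x/2}B(s/2)$ and $x+sEY$. They then have the same value of $E\exp\{-s(Y-EY)/2\}$, which is strictly increasing in $s\ge0$. This proves uniqueness.

For fixed $s\in(0,2)$, equations (5.13) are linear in $(a_1,a_2)$, with determinant $-2e^{-x/2}\mathrm{cov}(Y,e^{-sY/2})>0$. So $\sigma(I)=s$ confines $(a_1,a_2)$ to a smooth curve parametrized by $x$. This has probability 0.

*The case $\alpha=1$.* Write $I=|\Phi|^2$, where $\Phi(u)\equiv e^{-u/2}+Z\{u/(2\beta)\}$. Let $\mathcal E$ be the countable set of functions

$$\eta(u)=\omega\,\phi\{(u-u_0)/(2\beta)\},\qquad\omega\in\{1,i\},\quad u_0\in\mathbb Q.$$

We use two properties of $\mathcal E$.

(i) Its members are square integrable, so adding them to $\Phi$ preserves the bounds on $G$. They also belong to the Cameron–Martin space of $\Phi$, so adding a real linear combination $\sum\zeta_j\eta_j$ gives an equivalent law. By Fubini's theorem, a set of paths is therefore null if, for almost every $\Phi$, it contains $\Phi+\sum\zeta_j\eta_j$ only for a Lebesgue-null set of $\zeta$.

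(ii) If $\varphi\in L^1$ and $\mathrm{Re}\int\bar\varphi\eta=0$ for all $\eta\in\mathcal E$, then $\varphi=0$ almost everywhere. Indeed, a convolution then vanishes identically. Its Fourier transform is the product of a transform of $\bar\varphi$ and a rescaled copy of $f$, and the analytic function $f$ has only isolated zeros.

With $g_{x,s}(u)\equiv P(x+sY>u)$, we have

$$J=\int(g_{x,s}-1_{\{u<0\}})(2-|\Phi|^2)\,du-2s\log2.$$

Replace $\Phi$ by $\Phi+\zeta\eta$. Then $\min J-\zeta^2\int|\eta|^2$ is finite and concave in $\zeta$, so $\min J$ is differentiable outside a countable set. By (i), it is almost surely differentiable at $\zeta=0$ for every $\eta\in\mathcal E$. Any two minimizers $(x,s)$ and $(x',s')$ then satisfy

$$\mathrm{Re}\int(g_{x,s}-g_{x',s'})\bar\Phi\eta=0\quad\text{for all }\eta\in\mathcal E.$$

By (ii), $(g_{x,s}-g_{x',s'})\Phi=0$. But $\Phi$ is continuous and not identically zero, and distinct functions $g_{x,s}$ with $s>0$ agree at no more than one point. So the minimizer is unique.

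Now fix $s\in(0,2)$. The derivative of the left sides of (5.13) in the direction $\eta$ is

$$2\,\mathrm{Re}\int(1,y)\,\overline{\Phi(x+sy)}\,\eta(x+sy)q(y)\,dy.$$

For every $x$ these vectors span $\mathbb R^2$. Otherwise (ii) would make $q(y)\Phi(x+sy)$, multiplied by a nonzero affine function of $y$, vanish identically.

Thus $\{\sigma(I)=s\}$ is covered by countably many events, one for each pair $\eta_1,\eta_2\in\mathcal E$. The event for a pair is that (5.13) holds at some $x$ where the two directional derivatives are linearly independent. Replace $\Phi$ by $\Phi+\zeta_1\eta_1+\zeta_2\eta_2$. The left sides of (5.13) are continuously differentiable in $(x,\zeta_1,\zeta_2)$, as the substitution $u=x+sy$ shows. By the implicit function theorem, the values of $(\zeta_1,\zeta_2)$ for which the event occurs lie on countably many $C^1$ curves. By (i), the event is null. ∎

PROOF OF THEOREMS 4.2 AND 4.3. Theorem 4.2 follows from Lemmas 5.3–5.5. For Theorem 4.3 we need the identity

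$$E\{a-|Z(0)|^2;\ Z^*>a\}=0\quad\text{for every }a>1. \tag{5.14}$$

This is a case of the maximal ergodic equality for flows [Marcus and Petersen (1979)]. We include a proof.

Put $F_a(v)\equiv\int_0^v(a-|Z|^2)$ and $\underline F(v)\equiv\inf_{v'\ge v}F_a(v')$. Almost surely $F_a(v)/v\to a-1$, and hence $\underline F(v)/v\to a-1$. The function $\underline F$ is nondecreasing and Lipschitz with constant $a$. Almost everywhere its derivative equals

$$\{a-|Z(v)|^2\}\,1\{F_a(v)=\underline F(v)\}.$$

This is a stationary process. By bounded convergence applied to $\{\underline F(v)-\underline F(0)\}/v$, its mean is $a-1$. At $v=0$ the indicator is that of $\{Z^*\le a\}$. Since $E\{a-|Z(0)|^2\}=a-1$ too, (5.14) follows.

Let $U\equiv|Z(0)|^2$, which is standard exponential and satisfies $U\le Z^*$. Let $a\uparrow2$ in (5.14) and subtract the case $a=2$. This gives $E(2-U;Z^*=2)=0$, so $P(Z^*=2)=0$. The case $a=2$ also gives

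$$\rho=E(U-1;Z^*>2)\le E(U-1)_+=e^{-1}$$

and

$$e^{-2}=E(U-2)_+=E(2-U;\,U\le2<Z^*)\le2(\rho-e^{-2}).$$

This proves (b).

Now use the realization in Lemma 5.4. On $\{Z^*<2\}$, Lemmas 5.3 and 5.5 give $\lambda/\hat p\to\sigma(I)<2$. On $\{Z^*>2\}$, the minimum of $F$ in Lemma 5.2 is negative, so $\liminf(\hat h^{-1}-T)>0$. By that lemma, $T^{1/2}(1-2\hat p/\lambda)$ is then eventually bounded above and below by positive constants. These facts prove (a). Since $\lambda/(\alpha\log n)=1+o(T^{-1/2})$, they and Lemma 5.2 also prove (c).

It remains to check (4.1) for $\alpha\ge1$. The formula

$$\pi n\,\mathrm{MISE}=\int\{|m|^2(1-\kappa)^2+(1-|\phi|^2)\kappa^2\}$$

shows that the MISE version of $D$ is at most $S$. By Lemma 5.1 it is at least $-C$. By Lemmas 5.1 and 5.4, $S=O_P(1)$ at $(\hat h,\hat p)$. ∎

PROOF OF THEOREM 4.4. Let $f_n\in\mathcal N_n(A)$ have characteristic function $\phi_n$. Its MISE corresponds to

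$$z_n=\big(n^{1/2}(\phi_n-\phi)\bar c/|c|,\ (1-|\phi_n|^2)^{1/2}\big).$$

By Parseval's identity, $n\int|\phi_n-\phi|^2$ and $\int|\phi_n|^2$ are bounded. Hence (A) holds uniformly over $\mathcal N_n(A)$, and $p_0(f_n)$ exists for large $n$. The likelihood ratio of the sample has second moment at most $(1+A^2/n)^n\le e^{A^2}$ under $f$.

(a) Since $w\to\infty$, the Cauchy–Schwarz inequality shows that the first coordinate of $z_n$ changes $G_n\{t(u)\}$ by $O(w^{1/2})=o(w)$. So (B) holds, and Lemma 5.3 gives $p_0(f_n)\sim\lambda/s_0$. Under $f$, $\hat p/\lambda\to1/s_0$ in probability. The bound on the likelihood ratio carries this over to $f_n$. The sequence $f_n$ was arbitrary, so (a) follows.

(b) For small $\zeta>0$, $\omega\in\{1,i\}$ and real $v_0$, take

$$f_n\equiv f\,[1+n^{-1/2}\{\varphi_n-E_f\varphi_n(X)\}],\qquad\varphi_n(X)\equiv2\zeta\,\mathrm{Re}\{\omega(c/|c|)e^{-i(T+v_0)X}\}.$$

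Then $f_n\in\mathcal N_n(4\zeta)$, and (B) holds with $z(v)=(\zeta\omega\phi(v-v_0),1)$. For $\zeta<1$ we have $|z|^2\le1+\zeta^2<2$. So Lemma 5.3 applies, with

$$I(u)=1+|e^{-u/2}+\zeta\eta(u)|^2.$$

If $\alpha=1$, suitable choices of $\omega$ and $v_0$ give any $\eta\in\mathcal E$. If $\alpha>1$, take $\omega=1$ and $v_0=0$, which gives $\eta\equiv1$.

As $\zeta\to0$, all minimizers of $J(\cdot,\cdot;I)$ tend to $(x_0,s_0)$. This follows from the Fatou argument of Lemma 5.3, since $c_1|u|-C\le G(u)\le Ce^{|u|}$ uniformly in small $\zeta$. The Hessian at $(x_0,s_0)$ is nonsingular. By the implicit function theorem, the minimizer is therefore unique for small $\zeta$, and

$$\sigma(I)=s_0+2\zeta d_0^{-1}\,\mathrm{Re}\int k(u)e^{-u/2}\eta(u)\,du+o(\zeta),$$

with $k$ as in (5.12). If $\alpha=1$, property (ii) in the proof of Lemma 5.5 provides an $\eta$ for which the coefficient of $\zeta$ is nonzero. If $\alpha>1$, the integral equals

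$$e^{-x_0/2}E\{(c_0+Y)e^{-s_0Y/2}\}=e^{-x_0/2}B(s_0/2)\{(\log B)'(s_0)-(\log B)'(s_0/2)\},$$

which is positive by strict convexity.

Fix $\zeta$ so small that $\sigma(I)\ne s_0$, $4\zeta\le A$ and $\frac12(e^{16\zeta^2}-1)^{1/2}\le\frac13$. Then $p_0(f_n)/p_0(f)\to s_0/\sigma(I)\ne1$, while the laws of the two samples are within $\frac13$ in total variation. For small $\varepsilon$ and large $n$, the events

$$\{|\tilde p/p_0(f)-1|\le\varepsilon\}\quad\text{and}\quad\{|\tilde p/p_0(f_n)-1|\le\varepsilon\}$$

are disjoint. The two error probabilities therefore sum to at least $\frac23$. ∎
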